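# Partition-Merge in Sublinear Time: Communities and Balanced Cuts in Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Partition-Merge algorithm of Blondel, Jung, Kohli and Shah optimizes modularity and performs MAP inference on small subgraphs, provided that the graph has polynomial growth. This paper gives a community detection algorithm that needs no geometry and reads a vanishing fraction of the graph. Given adjacency lists and random edge samples, and for fixed parameters, it builds a table in time $n^{1-\Omega(1)}$. Each vertex can then compute its own label in time $O(n^\gamma)$, for any prescribed $\gamma>0$.

On every graph of modularity at least $1-\varepsilon$, the labels have modularity $1-O(\sqrt\varepsilon\log(1/\varepsilon))$. On every graph of modularity at least $\varepsilon$ in which no vertex meets more than an $\varepsilon^K$ fraction of the edges, they have modularity at least $\varepsilon^K$, where $K$ is an absolute constant. On every graph with a cut of constant balance and conductance $\eta$, the method finds a cut of smaller constant balance and conductance $O(\sqrt\eta)$. For binary Markov random fields with bounded potentials, on graphs whose small sets expand almost completely, it reduces additive approximation of MAP to a quadratic program in $n^{1-\Omega(1)}$ variables.

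## 1. Introduction

A large network may be too big for any one processor to read, yet one would like each processor to know which community a given vertex belongs to. Blondel, Jung, Kohli and Shah [3] proposed cutting the graph into small pieces, running a centralized algorithm on each piece, and taking the union of the answers. On graphs of polynomial growth this loses almost nothing.

On other graphs their loss is bounded by the weight of the cut edges, which can be nearly everything. For example, a disjoint union of one hundred expanders of equal size and large degree has modularity $0.99$, but every partition into small pieces cuts almost all of its edges. We ask whether small pieces can still give guarantees of centralized quality on every graph.

**Summary of results.** For community detection they can, if the pieces are merged differently. We compare a small piece grown from each vertex with a sublinear table of reference pieces. This gives three results.

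- On arbitrary graphs, we obtain modularity tending to $1$ whenever the optimum tends to $1$. In the absence of giant hubs, we obtain a fixed power of any constant optimum (Theorem 2).
- On arbitrary graphs, we obtain the square-root guarantee of spectral partitioning for cuts of constant balance (Theorem 3).
- On graphs whose small sets expand almost completely, which is the extreme opposite to polynomial growth, we compress binary MAP inference to a sublinear number of variables (Theorem 1).

The main obstacle is that a graph can contain poorly expanding sets of every size. Even when their total volume is tiny, they can dominate the statistics of long random walks. Testing every visited vertex for membership in such a set would cost more than sampling saves.

We overcome this by testing a vertex only at the scale of the *remaining* length of the walk. The tests are recursive and cheap, and the sets that pass them are nested. Nesting preserves the global structure. If many vertices fail the tests, the failures themselves yield a good clustering.

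The accuracy parameters are fixed as $n$ grows, and the exponents are not optimized. The results describe what sublinear time permits and are not a practical method.

### Related work and our contributions

Partition oracles [14] give local access to a decomposition into small pieces when one exists. Our algorithms are local computation algorithms [21] with a preprocessing stage.

We use several known ideas. Counting collisions of random walks is due to Goldreich and Ron [13]. The alternative between a poorly expanding small set and few large eigenvalues comes from Arora, Barak and Steurer [2]. Solving a low-rank problem on a sample and extending the solution follows work on dense instances [1, 9]. Our contribution is the recursive partition step, which makes these ideas work together in sublinear time with no promise about the clusters.

**MAP inference.** The guarantees of [3] need small pieces with small boundary. Peng and Yoshida [19] give sublinear algorithms for nearly satisfiable cut and linear-equation instances on expanders. Menand and Waingarten [16] give local access to cuts in dense graphs. Theorem 1 allows arbitrary bounded potentials and assumes nothing about the expansion of large sets.

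**Modularity optimization for clustering.** In polynomial time, modularity has a logarithmic approximation on regular graphs [7] and an additive $0.379$ approximation in general [10]. A constant factor is NP-hard in general [8]. Balanced cuts with the square-root guarantee can be found in nearly linear time [17]. All of these algorithms read the whole graph.

Sublinear testers and clustering oracles [5, 6, 11, 18] are designed for graphs that consist of a few expanders, or perturbations of such graphs. We know of no earlier sublinear algorithm with the guarantees of Theorem 2 or 3 on arbitrary sparse graphs.

**Organization.** Section 2 fixes the model and Section 3 gives the algorithm. Section 4 states the theorems, Sections 5 and 6 prove them, and Section 7 concludes.

## 2. Setup

**Graphs.** Let $G=(V,E)$ be a simple graph with $n$ vertices, none isolated, and $m$ edges. Write $\pi(v)=\deg(v)/2m$, let $P$ be the random walk matrix, and put
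$$Q(S,T)=\sum_{u\in S,\,v\in T}\pi(u)P(u,v).$$
The conductance of a set with $\pi(S)\le 1/2$ is $Q(S,S^c)/\pi(S)$.

We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product. For scalar or vector functions on a probability space, $\langle g,h\rangle=\mathbb E[g\cdot h]$ and $\|h\|^2=\langle h,h\rangle$. On $V$ the measure is $\pi$.

**Access and oracles.** The algorithm knows $n$ and $m$. In unit time it can read a degree, read an entry of an adjacency list, sample a uniform edge, or perform an arithmetic operation.

A *$(T_1,T_2)$-oracle* builds a table in time $O(T_1)$. After that, the label of any vertex can be computed in time $O(T_2)$ from the graph, the table and a shared read-only random string. Labels do not depend on the order of queries, so different processors can compute them without communicating.

**Pairwise graphical model and MAP.** A binary model has symmetric couplings $J(u,v)\in[-1,1]$ and fields $f(v)\in[-1,1]$, readable in unit time. Let $A(u,v)=J(u,v)P(u,v)$. MAP inference maximizes the normalized log-likelihood
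$$\mathcal H(x)=\langle x,Ax\rangle+\langle f,x\rangle,\qquad x\in\{-1,1\}^V .$$
Denote the maximum by $\mathcal H^*$. By multilinearity it is also the maximum over $[-1,1]^V$.

**Clustering.** The modularity of a partition is $\sum_S\big(Q(S,S)-\pi(S)^2\big)$, summed over its parts. Denote the maximum by $\mathcal M^*$. We treat both problems through the objective
$$\mathcal F(h)=\langle h,Ah\rangle+\langle f,h\rangle-\mu(\mathbb Eh)^2,\qquad h:V\to[-1,1].$$
MAP is the case $\mu=0$. The *clustering objective* is the case $J=1$, $f=0$, $\mu=1$. For $\pm1$-valued $h$ it is twice the modularity of the corresponding bipartition.

Given an oracle for $h$, a constant number of samples estimates $\mathcal F(h)$ to any fixed accuracy and confidence. The same holds for the volume and boundary of a set. A random candidate that is good with constant probability can therefore be found by repetition, and we use this without further comment.

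**Chains.** The algorithm of Section 3 applies to any reversible chain on at most $n$ states. It needs only to sample from $\pi$, sample from $P(v,\cdot)$, and read $\tilde\pi(v)=c\,\pi(v)$ for some fixed $c\in[1,2]$.

We may assume that $\pi(v)\le 3/n$. To arrange this, split $v$ into $\lceil n\tilde\pi(v)\rceil$ equal copies, let each step land on a uniform copy, and rename $3n$ as $n$. Averaging a function over the copies of each vertex preserves $\mathcal F$.

**Two standard facts.** Let $\xi,\xi'$ be jointly distributed random vectors of dimension at most $n$, with $|\xi|^2,|\xi'|^2\le\kappa$ and $\kappa\ge1$. Let $\widehat{\mathbb E}$ denote the average over $N$ independent samples.

- **(F1)** If $\mathbb E\xi\xi^\top,\ \mathbb E\xi'\xi'^\top\preceq4I$ and $\zeta<1$, then $\|(\widehat{\mathbb E}-\mathbb E)\xi\xi'^\top\|\le\zeta$ except with probability $2n\exp(-\Omega(N\zeta^2/\kappa))$. This follows from the matrix Bernstein inequality [22].
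- **(F2)** The expectation of $\sup_{|w|=1}\big|(\widehat{\mathbb E}-\mathbb E)|w\cdot\xi|\big|$ is $O(\sqrt{\kappa/N})$. This follows from symmetrization and contraction [15].

## 3. Partition-Merge Algorithm

Fix $\varepsilon,\gamma\in(0,1/2]$. With sufficiently large absolute constants $C_0,C_1$, set
$$\lambda=\varepsilon^{10}/C_0,\quad \rho=\lambda^{C_1},\quad b=\lceil\rho^{-3/2}\rceil,\quad R=\lceil400\ln(1/\rho)\rceil,$$
$$a=\gamma/10,\quad t=\Big\lfloor \frac{a\ln n}{\ln(1/\rho)}\Big\rfloor,\quad r_i=\rho^i\sqrt{n/\rho}.$$
Thus $\rho^{-t}=\Theta(n^a)$.

Let $e(z)\in\mathbb R^V$ be the coordinate vector of $z$ divided by $\sqrt{\tilde\pi(z)}$. Any sets $B_0,B_1,\ldots\subseteq V$ define vector functions
$$s_0=1_{B_0}e,\qquad u_i=Ps_{i-1},\qquad s_i=1_{B_i}u_i. \tag{1}$$
These describe a walk that must lie in $B_j$ when $j$ steps remain.

A *tree of height $i$ at $v$* has root $v$, and each node above depth $i$ has $b$ children drawn independently from $P$. A leaf is *live* if, for each $1\le j\le i$, the node at depth $j$ on its path lies in $B_{i-j}$. The *tree estimate* is
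$$\hat u=b^{-i}\sum_{\text{live leaves }z}e(z),$$
and its mean is $u_i(v)$. The *signed* estimate multiplies each term by the product of $J$ along its path.

**Step 1. Partition.** We divide the vertices into retained and discarded ones. Start with $V_0=\{v:\tilde\pi(v)\ge\rho/n\}$.

Given $V_0,\dots,V_{i-1}$, a *trial* at $(v,i)$ draws two independent tree estimates $\hat u,\hat u'$ for these sets and returns $Y=\hat u\cdot\hat u'/r_i^2$. Each $v\in V_{i-1}$ undergoes $R$ trials and survives each with probability $1/(1+Y)$. Those that survive all $R$ trials form $V_i$.

Next, for $i\ge1$, each $v\in V_i$ undergoes $\lceil100\ln n\rceil$ further trials at $(v,i)$. It is *flagged* at level $i$ if any of them returns $Y>4^t/2$. Let $U_i$ consist of the vertices of $V_i$ not flagged at any level up to $i$. Then $U_0\supseteq\dots\supseteq U_t$.

Every trial uses its own part of the shared random string. Membership in these sets is computed recursively, and only when needed.

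**Step 2. Merge.** Set
$$\theta=\lambda^{t+1},\quad \tau=\lambda^2\theta^4,\quad\zeta=\lambda\tau^3,\quad M=2^tr_t,$$
$$\nu=2M\rho^{-t/4}/\sqrt\lambda,\quad \kappa=2M\nu/\lambda+2,\quad N=\lceil\kappa\zeta^{-4}\ln^2n\rceil .$$

A *piece* $\omega$ consists of a root $v\sim\pi$ and $\lceil\theta^{-2}\rceil$ independent trees of height $t$ at $v$. If $v\in U_t$, let $\psi_0(\omega)$ be the average of their signed estimates for the sets $U_i$. Otherwise let $\psi_0(\omega)=0$. Put $\psi=\psi_01_{\{|\psi_0|\le\nu\}}$.

*Features.* Store $N$ independent reference pieces $\omega_j^\circ$, and define
$$\phi_0(\omega)=N^{-1/2}\big(\psi(\omega)\cdot\psi(\omega_j^\circ)\big)_{j\le N}.$$
Let $\Omega'$ be the set of pieces with $v\in U_t$, $|\psi_0|\le\nu$ and $|\phi_0|^2\le2M\nu/\lambda$. Put $\phi=(\phi_0,1,f(v))$ on $\Omega'$ and $\phi=0$ elsewhere. Thus $|\phi|^2\le\kappa$.

*The compressed instance.* Draw new pieces $\omega_1,\dots,\omega_N$, and let $\widehat\Sigma$ be their average of $\phi\phi^\top$. Draw $N$ stationary steps $(v,v')$ of the chain, with independent pieces $\omega,\omega'$ rooted at the two ends. Let $\widehat D$ be the symmetrized average of $J(v,v')\phi(\omega)\phi(\omega')^\top$.

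Writing $p_{\mathbf 1},p_f$ for the last two coordinates of a vector $p$, define
$$q(p)=p^\top(\widehat\Sigma+\tau I)^{-1}\widehat D(\widehat\Sigma+\tau I)^{-1}p+p_f-\mu p_{\mathbf 1}^2,\qquad p(x)=\frac1N\sum_jx_j\phi(\omega_j).$$
A centralized algorithm is asked to maximize $\hat q(x)=q(p(x))$ over $x\in[-1,1]^N$.

*Lifting.* Given its answer $x$, put $d_1=0$. For $j=1,\dots,\lceil\zeta^{-2}\rceil$, do the following:

1. Let $h_j=\operatorname{sign}(d_j\cdot\phi)$, with $\operatorname{sign}0=0$.
2. Let $p_j$ be the average of $h_j\phi$ over $N$ new pieces.
3. Put $d_{j+1}=d_j+p(x)-p_j$.

This is the herding iteration [23]. Let $h$ be the average of the $h_j$. The fractional label of a vertex is the average of $h$ over $\lceil\ln n\rceil$ pieces rooted at random copies of it, drawn from the shared string.

**Computation cost.** Let $T_i$ bound the time to decide membership in $V_i$, with $T_0=\Theta(\log n)$. Then
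$$T_i\le T_{i-1}+4R\sum_{j=1}^ib^jT_{i-j},$$
so $T_i\le T_0(10Rb)^i\le T_0\rho^{-1.6i}$. Flagging calls only on the sets $V_j$, so it adds a polylogarithmic factor. A tree estimate therefore costs $\tilde O(n^{1.6a})$, whereas $\kappa=O(4^tn^{1-1.75a})$. The gap between $1.6$ and $1.75$ is the source of the saving.

All other overheads below are $\theta^{-O(1)}$ up to logarithmic factors, with an exponent independent of $C_1$. Choose $C_1$ so that their product, including $4^t$, is $O(n^{a/20})$.

Since $\pi\le3/n$, a Chernoff bound shows that with high probability each vertex is a leaf of $O(\log n)$ reference pieces. A table indexed by leaves thus gives the sparse vector $\phi(\omega)$ in time $\tilde O(n^{1.65a})$. The matrices $\widehat\Sigma$ and $\widehat D$ are stored as sums of sparse rank-one terms. The inverse is applied by a Neumann series with $\tilde O(1/\tau)$ terms, whose truncation error is negligible.

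Hence building $\hat q$, multiplying a vector by its matrix, and lifting each take time
$$\tilde O(n^{1-a/10})=\tilde O(n^{1-\gamma/100}). \tag{2}$$
Computing one label takes time $O(n^\gamma)$.

## 4. Main results

Throughout, $K$ is a sufficiently large absolute constant and $\gamma,\varepsilon\in(0,1/2]$ are fixed. The number $n$ is sufficiently large in terms of the fixed parameters, which are given to the algorithm. Constants in running times may depend on these parameters. Every algorithm succeeds with probability at least $0.9$.

### 4.1 Graphs with local expansion

Call $G$ *$(\delta,\gamma)$-locally expanding* if there is an exceptional set $S_0$, with $\pi(S_0)\le\delta$, such that
$$Q(S,S)\le\delta\,\pi(S)\quad\text{for all }S\subseteq V\setminus S_0\text{ with }\pi(S)\le n^{\gamma-1}.$$
The algorithm is not told $S_0$.

**Theorem 1.** *Let $G$ be $(\varepsilon^K,\gamma)$-locally expanding, and consider any binary model on $G$ with couplings and fields in $[-1,1]$. In time $O(n^{1-\gamma/200})$ one can construct, in factored form, a quadratic polynomial $\hat q$ on $[-1,1]^N$, where $N\le n^{1-\gamma/200}$, such that:*

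*(a) $|\max\hat q-\mathcal H^*|\le\varepsilon$.*

*(b) Any given $x\in[-1,1]^N$ can be converted into an $(n^{1-\gamma/200},n^\gamma)$-oracle for an assignment $\hat x$ with $\mathcal H(\hat x)\ge\hat q(x)-\varepsilon$.*

### 4.2 General graphs

**Theorem 2.** *Let $G$ be any graph.*

*(a) If $\mathcal M^*\ge\varepsilon$ and the maximum degree is at most $\varepsilon^Km$, there is an $(n^{1-\gamma/200},n^\gamma)$-oracle for a bipartition of modularity at least $\varepsilon^K$.*

*(b) If $\mathcal M^*\ge1-\varepsilon$, there is an $(n^{1-\gamma\varepsilon^K},n^\gamma)$-oracle for a partition of modularity at least $1-K\sqrt\varepsilon\log(1/\varepsilon)$.*

**Theorem 3.** *Fix $\beta\in(0,1/2]$ and $\eta\in(0,1]$. Let $G$ be any graph containing a set $S$ with $\beta\le\pi(S)\le1/2$ and conductance at most $\eta$. There is an $(n^{1-\gamma/200},n^\gamma)$-oracle for a set $T$ with*
$$\beta^K\le\pi(T)\le1-\beta^K,\qquad Q(T,T^c)\le\beta^{-K}\sqrt\eta .$$

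### 4.3 Discussion of results

Theorem 1 keeps the black-box character of [3]: any centralized algorithm can be run on the compressed instance. Its running time is additional. Theorems 2 and 3 account for all computation.

Bounded-degree graphs that can be cut into small pieces at small cost have modularity near $1$. Theorem 2(b) gives asymptotic optimality on all graphs with modularity near $1$, whatever the reason for it. For fixed balance, the order $\sqrt\eta$ in Theorem 3 cannot be improved even in polynomial time under the Small-Set Expansion Hypothesis [20].

Polynomially many queries are unavoidable. Distinguishing an expander from a disjoint union of two expanders already requires $\Omega(\sqrt n)$ queries [12], and stronger bounds hold when the two are joined by a sparse cut [5].

## 5. Proof of Theorem 1: MAP inference

The lemmas in this section hold for every reversible chain and for both objectives.

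**The partition dichotomy.** Let $s_i,u_i$ be the functions (1) for the sets $V_i$, and let $s_i',u_i'$ be those for the sets $U_i$. Define
$$X(v)=\big(s_0(v)/r_0,\dots,s_t(v)/r_t\big).$$
Let $\bar X(v)$ be its projection onto the ball of radius $\rho^{-1/2}$, and put $Z=\bar X+P\bar X$. Since $0\le\mathbb Es_i\le\mathbb Ee$ coordinatewise and $|\mathbb Ee|\le1$, we have
$$Z\ge0,\qquad |Z|^2\le4/\rho,\qquad|\mathbb EZ|^2\le4n^{2a-1}. \tag{3}$$
The next lemma is the central one. Its proof closes this section.

**Lemma 1.** *With probability at least $1-5\rho$, both of the following hold.*

*(i) $|s_i'(v)|\le2^tr_i$ for all $v$ and all $i\le t$.*

*(ii) Either $\pi(V\setminus U_t)\le3\rho$ or $\langle Z,PZ\rangle\ge2\rho^6$.*

**Moments of tree estimates.**

**Lemma 2.** *Consider (1) for arbitrary sets. Fix $(v,i)$ and write $u=u_i(v)$. Suppose that $|s_{i-j}|\le M_j$ everywhere for $1\le j\le i$, and put $\sigma=\sum_{j\ge1}b^{-j}M_j$. Then, for independent tree estimates $\hat u,\hat u'$ and any vector $w\ge0$,*
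$$\mathbb E|\hat u|^2\le|u|^2+\sum_{j\ge1}b^{-j}M_j^2,\qquad \mathbb E(\hat u\cdot w)^2\le(|u|+\sigma)|w|\,(u\cdot w),$$
$$\mathbb E(\hat u\cdot\hat u')^2\le|u|^2(|u|+\sigma)^2 .$$

*Proof.* Run a walk $v,v_1,v_2,\dots$. Let $\xi_j=s_{i-j}(v_j)$ if $v_k\in B_{i-k}$ for all $1\le k<j$, and let $\xi_j=0$ otherwise. Put $\xi_0=u$ and $M_0=|u|$. Then $\xi_j\ge0$, $|\xi_j|\le M_j$ and $\mathbb E\xi_j=u$.

At most a $b^{-j}$ fraction of the ordered pairs of leaves have their last common ancestor at depth $j$. Conditioning on the path to that ancestor gives
$$\mathbb E\hat u\hat u^\top\preceq\sum_{j=0}^ib^{-j}\,\mathbb E\xi_j\xi_j^\top.$$
Taking the trace proves the first bound. The second follows from $(\xi_j\cdot w)^2\le M_j|w|(\xi_j\cdot w)$. The third follows from $(\xi_j\cdot\xi_k')^2\le M_jM_k(\xi_j\cdot\xi_k')$, where $\xi_k'$ comes from an independent walk. ∎

**Nested sets preserve large eigenvalues.**

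**Lemma 3.** *Let $T$ be self-adjoint and $B_0\supseteq\dots\supseteq B_k$. Let $z_k=z\ne0$ be supported on $B_k$, and put $z_{i-1}=1_{B_{i-1}}Tz_i$. Then*
$$\|z_0\|\ge\big(\|1_{B_k}Tz\|/\|z\|\big)^k\,\|z\|.$$

*Proof.* For $1\le i<k$, the function $z_{i+1}$ is supported on $B_{i-1}$. Hence
$$\|z_i\|^2=\langle z_i,Tz_{i+1}\rangle=\langle Tz_i,z_{i+1}\rangle=\langle z_{i-1},z_{i+1}\rangle\le\|z_{i-1}\|\|z_{i+1}\|.$$
So each ratio $\|z_{i-1}\|/\|z_i\|$ is at least $\|z_{k-1}\|/\|z_k\|$, which is at least $\|1_{B_k}Tz\|/\|z\|$. ∎

**The features capture the objective.** For a function $z$ of a piece, write $\bar z(v)=\mathbb E[z\mid v]$ and $\Phi z=\mathbb E[z\phi]$. On functions supported on $\Omega'$, define a self-adjoint contraction $\mathcal A$ by $\langle z,\mathcal Az'\rangle=\langle\bar z,A\bar z'\rangle$.

**Lemma 4.** *Assume Lemma 1(i) and $\pi(V\setminus U_t)\le\lambda$. With probability $1-o(1)$, we have $\Pr(\Omega')\ge1-3\lambda$, $\|\Phi\|\le2$, and*
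$$\|\mathcal Az\|\le6\lambda\|z\|+\theta^{-2}|\Phi z| \tag{4}$$
*for every $z$ supported on $\Omega'$.*

*Proof.* When the root has law $\pi$, so does each leaf. Also $\mathbb E(e\cdot w)^2\le|w|^2$. By Jensen's inequality, a single signed estimate has second-moment matrix at most $I$. Therefore the operator $\Gamma$ with kernel $\psi(\omega)\cdot\psi(\omega')$ has norm at most $1$. Moreover, $\psi_0-\mathbb E[\psi_0\mid v]$ has second-moment matrix at most $\theta^2I$.

Signed estimates are dominated coordinatewise by unsigned ones. Apply Lemma 2 with $M_j=M\rho^{-j}$, for which $\sigma\le M$. Its first bound gives $\mathbb E|\psi_0|^2\le2M^2\rho^{-t/2}\le\lambda\nu^2$.

Fix $\omega$, and let $w$ be the coordinatewise absolute value of $\psi(\omega)$. Then $|w|\le\nu$ and $(\mathbb Ee)\cdot w\le1$. The second bound of Lemma 2, averaged over roots in $U_t$, gives
$$\mathbb E_{\omega'}\big(\psi(\omega)\cdot\psi(\omega')\big)^2\le2M\nu. \tag{5}$$
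In particular $\mathbb E|\phi_0|^2\le2M\nu$. Two applications of Markov's inequality now give $\Pr(\Omega')\ge1-3\lambda$.

Put $\Phi_0z=\mathbb E[z\phi_0]$. The functions $\psi(\omega_j^\circ)\cdot\psi(\cdot)$ lie in a fixed space of dimension at most $n$ and have second-moment operator $\Gamma^2$. By (5) and (F1), with probability $1-o(1)$,
$$\|\Phi_0^*\Phi_0-\Gamma^2\|\le\theta^4.$$
Thus $\|\Phi\|\le2$ and $\|\Gamma z\|\le|\Phi z|+\theta^2\|z\|$. Since $|\mathbb Ez\psi|^2=\langle z,\Gamma z\rangle$, it follows that
$$|\mathbb Ez\psi|\le2\theta\|z\|+|\Phi z|/\theta .$$

Let $z$ be supported on $\Omega'$, where $\psi=\psi_0$. Apply Lemma 3 to $A$, the sets $U_i$, and $\bar z$. By self-adjointness,
$$\mathbb E\big[\bar z\,\mathbb E[\psi_0\mid v]\big]=\mathbb E[z_0e],$$
and this vector has length at least $\|z_0\|/\sqrt2$. It differs from $\mathbb Ez\psi$ by at most $\theta\|z\|$. Hence $\|z_0\|\le5\theta\|z\|+2|\Phi z|/\theta$.

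Finally, $y\le\lambda+(y/\lambda)^t$ for $y\in[0,1]$. Lemma 3 therefore gives
$$\|\mathcal Az\|\le\|1_{U_t}A\bar z\|\le\lambda\|z\|+\lambda^{-t}\|z_0\|,$$
which implies (4). ∎

**Correctness of merging.**

**Lemma 5.** *Under the assumptions of Lemma 4, with probability $1-o(1)$ we have $|\max\hat q-\max\mathcal F|=O(\lambda)$. Moreover, any given $x$ lifts, with probability $1-o(1)$, to a fractional labeling of value at least $\hat q(x)-O(\lambda)$. The implied constants are absolute.*

*Proof.* Put $\Sigma=\Phi\Phi^*$ and $D=\Phi\mathcal A\Phi^*$. These are the means of $\widehat\Sigma$ and $\widehat D$. By (F1), both estimates have error at most $\zeta$ in operator norm.

The operator $F=\Phi^*(\Sigma+\tau I)^{-1}\Phi$ satisfies $0\preceq F\preceq I$ and $\|\Phi(I-F)\|\le\sqrt\tau$. By (4), $\|\mathcal A(I-F)\|\le7\lambda$, so $\|\mathcal A-F\mathcal AF\|\le14\lambda$. Also
$$F\mathcal AF=\Phi^*(\Sigma+\tau I)^{-1}D(\Sigma+\tau I)^{-1}\Phi .$$
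Substituting $\widehat\Sigma,\widehat D$ changes the right side by $O(\zeta/\tau^3)=O(\lambda)$. Setting a bounded function to zero outside $\Omega'$ changes its value by $O(\lambda)$. Thus every $[-1,1]$-valued function $h$ of a piece satisfies
$$\mathcal F(\bar h)=q(\Phi h)\pm O(\lambda). \tag{6}$$

The convex sets $\{\Phi h:|h|\le1\}$ and $\{p(x):x\in[-1,1]^N\}$ have support functions $\mathbb E|w\cdot\phi|$ and $\widehat{\mathbb E}|w\cdot\phi|$. By (F2), their Hausdorff distance is at most $\zeta$ with probability $1-o(1)$.

Since $\pm D\preceq\Sigma$, we also have
$$\pm\widehat D\preceq\widehat\Sigma+\tau I. \tag{7}$$
So $q$ is $O(1/\tau)$-Lipschitz on the ball of radius $3$. Together with (6), this proves the first assertion.

In the lifting step, Chebyshev's inequality and a union bound give $|p_j-\Phi h_j|\le\zeta$ for all $j$, with probability $1-o(1)$. The function $h_j$ maximizes $d_j\cdot\Phi h$ over $|h|\le1$. Hence $d_j\cdot(p(x)-p_j)\le2\zeta|d_j|$, and
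$$|d_{j+1}|^2\le|d_j|^2+4\zeta|d_j|+25 .$$
Induction gives $|d_{j+1}|\le2\zeta j+5\sqrt j$. Taking $j=\lceil\zeta^{-2}\rceil$ and dividing by $j$ shows that $|\Phi h-p(x)|\le8\zeta$.

By (6), $\mathcal F(\bar h)\ge\hat q(x)-O(\lambda)$. The final sampling at each vertex adds an error that is $o(1)$ in mean square. ∎

**Completing the proof of Theorem 1.** Choose $K$ so that $\delta=\varepsilon^K\le\rho^{15}$. We exclude the second alternative of Lemma 1(ii). Averaging over copies preserves (3) and $\langle Z,PZ\rangle$, so we may regard $Z$ as a function on the original graph.

Split each coordinate $g$ of $Z1_{V\setminus S_0}$ as $g'+g''$, where $g''=\min(g,\,n^{1-\gamma}\mathbb Eg)$. By (3),
$$\sum_g\|g''\|^2\le n^{1-\gamma}|\mathbb EZ|^2=o(1).$$

The support of $g'$ avoids $S_0$ and has measure at most $n^{\gamma-1}$. For a stationary step $(u,v)$, integrating over level sets gives $\mathbb E\min(g'(u),g'(v))^2\le\delta\|g'\|^2$. Also $\mathbb E\max(g'(u),g'(v))^2\le2\|g'\|^2$. By Cauchy–Schwarz, $\langle g',Pg'\rangle\le\sqrt{2\delta}\,\|g'\|^2$.

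Since $\|Z1_{S_0}\|^2\le4\delta/\rho$, we conclude that
$$\langle Z,PZ\rangle=O(\sqrt\delta/\rho)+o(1)<2\rho^6 .$$
Lemmas 1 and 5 now give (a), and give (b) with fractional labels. Round these independently to $\pm1$ using the shared string. This preserves $\mathcal H$ in expectation. Since $\mathcal H$ is bounded, a constant number of attempts loses at most $\varepsilon/2$. The running times are given by (2). ∎

**Proof of Lemma 1.** Define
$$y_i(v)=1_{V_{i-1}}(v)\,|u_i(v)|/r_i,\qquad x_i(v)=|s_i(v)|/r_i .$$
Then $x_0\le1$, $x_i=y_i1_{V_i}$ and $y_i\le Px_{i-1}/\rho$. In this proof, $\mathbf E$ averages over both $v\sim\pi$ and the trials.

*Reliability of one trial.* Condition on $V_0,\dots,V_{i-1}$ and fix $v\in V_{i-1}$. Write $y=y_i(v)$ and $L=\max(1,y)$, and put
$$W_i=\sum_{j=1}^i\rho^jP^j\big[x_{i-j}^9\,1_{\{x_{i-j}>1\}}\big].$$

For the analysis only, also kill each node at depth $j$ with $x_{i-j}>L\rho^{-j/4}$. Let $Y^\circ\le Y$ and $y^\circ\le y$ be the resulting trial value and normalized length of the mean. Summing over the first node killed in this way gives
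$$y-y^\circ\le\sum_j\rho^{-j}(L\rho^{-j/4})^{-8}P^j\big[x_{i-j}^91_{\{x_{i-j}>1\}}\big](v)=L^{-8}W_i(v).$$

Call $(v,i)$ *regular* if $W_i(v)\le L^8y/2$. An irregular pair satisfies
$$\max(y^2,y^9)\le2W_i(v). \tag{8}$$

For a regular pair, $y^\circ\ge y/2$. Lemma 2 applies to the modified sets with $\sigma/r_i\le L\sum_{j\ge1}\rho^{j/4}\le L$. By Cauchy–Schwarz, the probability that one trial discards $v$ is at least
$$\mathbb E\frac{Y^\circ}{1+Y^\circ}\ \ge\ \frac{(\mathbb EY^\circ)^2}{\mathbb EY^\circ+\mathbb E(Y^\circ)^2}\ \ge\ \frac{(y^\circ)^2}{1+(y^\circ+L)^2}\ \ge\ \frac{\min(1,y^2)}{20}. \tag{9}$$
When $y=0$ the resulting bound is trivial. In particular, a regular pair with $y>1$ survives all $R$ trials with probability at most $\rho^{20}$.

*The length of $X$.* Write $|X(v)|^2=x_0(v)^2+\ell(v)+\ell'(v)$. Here $\ell$ sums $x_i^2$ over regular levels $i\ge1$ with $y_i\le1$, and $\ell'$ sums the remaining terms.

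Let $\ell_i$ be the partial sum of $\ell$ through level $i$. By (9), $1_{V_i}(v)\exp(\ell_i(v)/20)$ is a supermartingale. The maximal inequality gives
$$\Pr(\ell(v)\ge s)\le e^{-s/20}. \tag{10}$$

Put $H=\sum_i\mathbf E[x_i^91_{\{x_i>1\}}]$. Stationarity gives $\sum_i\mathbf EW_i\le2\rho H$. By (8), $\mathbf E\ell'\le4\rho H+H\le2H$. Hence $\sum_i\mathbf Ex_i^9\le21+3H$.

Separate the irregular and regular contributions to $H$, and use $\mathbf Ey_i^9\le\rho^{-9}\mathbf Ex_{i-1}^9$. This gives
$$H\le4\rho H+\rho^{20}\sum_i\mathbf Ey_i^9\le4\rho H+\rho^{11}(21+3H).$$
So $H\le\rho^{10}$. Together with (10), this yields
$$\mathbf E|X|^2\le22,\qquad\mathbf E|X-\bar X|^2\le\mathbf E(1+\ell-1/\rho)_++\mathbf E\ell'\le3\rho^{10}. \tag{11}$$

*Proof of (ii).* By (11), $\|X-\bar X\|^2\le\rho^9$ except with probability $3\rho$.

If $\|P\bar X\|^2\ge\rho^6$, expand $\langle Z,PZ\rangle$. Every term is nonnegative, so $\langle Z,PZ\rangle\ge2\|P\bar X\|^2\ge2\rho^6$. Otherwise,
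$$R\sum_i\|y_i\|^2\le R\rho^{-2}\|PX\|^2\le4R\rho^4\le\rho^3. \tag{12}$$

A trial discards $v$ with probability at most $\mathbb EY=y_i(v)^2$. So $R\|y_i\|^2$, which is determined before level $i$, bounds the conditional expectation of the measure discarded at that level. Stop just before the sum of these bounds would exceed $\rho^3$. Markov's inequality shows that (12) and $\pi(V_0\setminus V_t)>\rho^2$ occur together with probability at most $\rho$.

Also $\pi(V\setminus V_0)\le\rho$. By Markov's inequality and (11), the expected flagged measure is $O(4^{-t}\log n)=o(1)$. This proves (ii).

*Proof of (i).* The bound holds at level $0$. Condition on all the sets $V_j$ and on the flags below level $i$, and assume the bound at those levels.

Suppose $v\in V_i$ has $|u_i'(v)|>2^tr_i$. Lemma 2 applies to the sets $U_j$ with $\sigma\le2^tr_i\le|u_i'(v)|$. By the Paley–Zygmund inequality, a trial computed with the sets $U_j$ would exceed $4^t/2$ with probability at least $1/16$. The actual trial uses the larger sets $V_j$, so its value is at least as large.

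Thus $v$ escapes flagging with probability at most $n^{-6}$. A union bound over $v$ and $i$ completes the proof. ∎

## 6. Proofs of Theorems 2, 3: Modularity optimization

From now on $\mathcal F$ is the clustering objective.

**Rounding vectors.** We use clipped Gaussian projections, as in [4].

**Lemma 6.** *Let $W$ be self-adjoint with $\|W\|\le2$. Suppose that $|\xi|\le1$ pointwise and $\langle\xi,W\xi\rangle\ge\delta>0$. For a standard Gaussian vector $g$, let $h$ be $(\delta/10)\,\xi\cdot g$ clipped to $[-1,1]$. Then $\mathbb E\langle h,Wh\rangle\ge\delta^3/200$.*

*Proof.* Put $s=\delta/10$ and $h_0=s\,\xi\cdot g$. Then $\mathbb E\langle h_0,Wh_0\rangle\ge s^2\delta$. Since $|h-h_0|\le h_0^2/4$, we have $\mathbb E\|h-h_0\|^2\le3s^4/16$. Also $\mathbb E\|h+h_0\|^2\le4s^2$. Clipping therefore costs at most $\sqrt3s^3\le s^2\delta/2$. ∎

**Solving the compressed instance.** The idea of Step 1 also gives a fast centralized solver. Give $\{1,\dots,N\}$ the uniform measure.

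**Lemma 7.** *Let $W$ be symmetric with $\|W\|\le2$, and suppose that $\max_{x\in[-1,1]^N}\langle x,Wx\rangle\ge\delta$, where $\delta\in(0,1)$ is fixed and $N$ is large. With probability $0.99$ one can find a point of value $\Omega(\delta^9)$, using polylogarithmically many multiplications by $W$ and $\tilde O(N)$ further time.*

*Proof.* Put $T=I+W/2$, so that $0\preceq T\preceq2I$. Let $\alpha=\delta/8$ and $k=\lceil100\delta^{-1}\ln N\rceil$. Let $B_0$ contain every index, and let $\xi_0(j)$ be the $j$th coordinate vector divided by $N$. For $1\le i\le k$ define
$$w_i=T\xi_{i-1}/(1+\alpha),\qquad\xi_i=1_{B_i}w_i.$$

To choose $B_i$, estimate all $|w_i(j)|^2$ within a factor of $2$. This is done by rerunning the recursion on $O(\log N)$ fresh Gaussian projections of $\xi_0$, and it succeeds at every level with probability $1-o(1)$. Remove $j$ permanently as soon as the sum of its estimates exceeds $1$. Then $\sum_i|\xi_i(j)|^2\le3$ for every $j$.

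We claim that at least a $\delta^2/100$ fraction of the indices is removed. Otherwise, restricting a maximizer to $B_k$ gives $z$ with $\langle z,Wz\rangle\ge\delta/2$ and $\delta/4\le\|z\|^2\le1$. Lemma 3 then gives $\|z_0\|\ge(1+\delta/4)^k\|z\|$. On the other hand,
$$\sqrt3\ge|\mathbb Ez\xi_k|=(1+\alpha)^{-k}N^{-3/2}\|z_0\|.$$
These two bounds contradict the choice of $k$, which proves the claim.

Put $\mathcal E=\sum_i\|\xi_i\|^2$. Each removed index has $\sum_i|w_i(j)|^2\ge1/2$, and $\sum_i\|w_i\|^2\le4\mathcal E$. So $\mathcal E\ge\delta^2/800$. Since $T\succeq0$,
$$\sum_{i=0}^k\langle\xi_i,T\xi_i\rangle\ge\sum_{i=1}^k\langle\xi_i,T\xi_{i-1}\rangle=(1+\alpha)(\mathcal E-N^{-2}).$$
Hence $\xi=(\xi_0,\dots,\xi_k)/\sqrt3$ satisfies $|\xi|\le1$ and $\langle\xi,W\xi\rangle=\Omega(\delta^3)$. Apply Lemma 6 and repeat. Each Gaussian projection of $\xi$ takes $O(k^2)$ multiplications. ∎

**Both alternatives give a clustering.**

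**Proposition 1.** *There is an absolute constant $K_0$ with the following property. For any reversible chain with the access of Section 2 and $\max\mathcal F\ge\varepsilon$, there is an $(n^{1-\gamma/200},n^\gamma)$-oracle for $h:V\to[-1,1]$ with $\mathcal F(h)\ge\varepsilon^{K_0}$.*

*Proof.* We build a candidate for each alternative in Lemma 1(ii) and keep the better one.

Suppose first that $\pi(V\setminus U_t)\le3\rho$. By Lemma 5, $\max\hat q\ge\varepsilon/2$. The map $x\mapsto p(x)$, composed with its adjoint, is $\widehat\Sigma$. So (7) shows that the quadratic form $\hat q$ has norm at most $2$.

Lemma 7 finds a point of value $\Omega(\varepsilon^9)$. Lifting loses only $O(\lambda)=O(\varepsilon^{10}/C_0)$. The time bound follows from (2).

Suppose instead that $\langle Z,PZ\rangle\ge2\rho^6$. A tree estimate of height $i$, divided by $r_i$, has length at most $\rho^{-i}$. Averaging $\tilde O(n^{2a})$ trees per level, and then $\lceil\ln n\rceil$ neighbors, therefore approximates $Z$ with mean-square error $o(1)$. This takes time $O(n^{4a})$ per vertex. Use the shared string for these samples, and project the result onto the ball of radius $2\rho^{-1/2}$ to obtain $\widehat Z$.

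By (3), Lemma 6 applies with $\xi=\sqrt\rho\,\widehat Z/2$, the operator $Wh=Ph-\mathbb Eh$, and $\delta=\rho^7/4$. The Gaussian coordinates are read from the shared string as needed. Repetition gives value $\Omega(\rho^{21})$. Averaging over sampled copies returns to the original vertices with loss $o(1)$. ∎

**Completing the proof of Theorem 2(a).** Give each part of an optimal partition an independent random sign. The expected value of $\mathcal F$ is $\mathcal M^*$, so Proposition 1 applies.

Round its output independently to $\pm1$. The expected loss in $\mathcal F$ is at most $\sum_v\pi(v)^2\le\varepsilon^K$. For $K\ge K_0+4$, the expected modularity is therefore at least $\frac{15}{32}\varepsilon^{K_0}$. Repetition finds a bipartition of modularity at least $\varepsilon^K$. ∎

**Completing the proof of Theorem 3.** The proof applies to any reversible chain. Let $L=(I+P)/2$ and $k=\lfloor1/(4\eta)\rfloor$. The function $x=1_S-\pi(S)$ has mean zero, and
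$$\langle x,L^{2k}x\rangle\ge\|x\|^2-2k\langle x,(I-L)x\rangle=\|x\|^2-kQ(S,S^c)\ge\beta/4.$$

Apply Proposition 1 to the chain $L^{2k}$. It returns $h$ for which $g=L^kh$ has variance at least $\delta=(\beta/4)^{K_0}$. For a stationary step $(u,v)$ of $P$,
$$\mathbb E(g(u)-g(v))^2=4\langle h,L^{2k}(I-L)h\rangle\le\frac4{2k+1}\le16\eta .$$
Averaging $h$ over the endpoints of $\lceil\ln n\rceil$ walks gives an oracle for $\hat g:V\to[-1,1]$ with $\|\hat g-g\|=o(1)$.

Choose $s$ uniformly in $[-1,1]$, and let $T=\{\hat g>s\}$. Then
$$\mathbb E\,Q(T,T^c)=\tfrac14\mathbb E|\hat g(u)-\hat g(v)|=O(\sqrt\eta).$$
For independent $u,u'\sim\pi$,
$$\mathbb E\,\pi(T)\pi(T^c)=\tfrac14\mathbb E|\hat g(u)-\hat g(u')|\ge\tfrac14\operatorname{Var}\hat g\ge\delta/8 .$$
By Markov's inequality, with probability $\Omega(\delta)$ both sides have measure $\Omega(\delta)$ and $Q(T,T^c)=O(\sqrt\eta/\delta)$. Repetition completes the proof. ∎

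**Completing the proof of Theorem 2(b).** An optimal partition cuts at most an $\varepsilon$ fraction of the edges, and each of its communities has measure at most $\sqrt\varepsilon$.

Starting from $V$, we split parts in rounds. Estimate the measure of each current part to within $\sqrt\varepsilon$, and split the part if the estimate is at least $4\sqrt\varepsilon$. Parts that are split have measure at least $3\sqrt\varepsilon$. Parts that are left alone have measure at most $5\sqrt\varepsilon$.

To split $U$, use the chain on $U$ that stays in place whenever $P$ would leave $U$. Its stationary law is $\pi(\cdot\mid U)$, which can be sampled by rejection. The estimate of $\pi(U)$ supplies the weights $\tilde\pi$.

Let $\eta_U$ be the probability that a stationary step of this chain joins two different optimal communities. In any one round, $\sum_U\pi(U)\eta_U\le\varepsilon$. Each community occupies at most a third of $U$, so some union of communities occupies between a third and two thirds of it. This gives a cut of conductance at most $3\eta_U$.

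Run Theorem 3 with $\beta=1/3$ for each dyadic $\eta$ between $\varepsilon$ and $1$, and keep the sparsest balanced cut returned. Each side has relative measure at least an absolute constant, and the cut costs $O(\pi(U)\sqrt{\eta_U+\varepsilon})$. By concavity, one round cuts an $O(\sqrt\varepsilon)$ fraction of the edges.

The process ends after $k=O(\log(1/\varepsilon))$ rounds, and then $\sum_U\pi(U)^2\le5\sqrt\varepsilon$. This proves the modularity bound. There are only a constant number of splits, so repetition controls the total failure probability.

It remains to pay for nesting the oracles. In round $j$ use the query exponent $\gamma_j=\frac\gamma2\,1000^{j-k}$. One access to a chain in that round costs
$$O\big(n^{\gamma_1+\dots+\gamma_{j-1}}\big)\le O\big(n^{\gamma_j/999}\big).$$
Preprocessing for the round therefore costs
$$O\big(n^{1-\gamma_j/200+\gamma_j/999}\big)\le O\big(n^{1-\gamma_1/300}\big).$$
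For a suitable $K$ we have $\gamma_1/300\ge\gamma\varepsilon^K$. A final label costs $O(n^{\gamma_1+\dots+\gamma_k})\le O(n^\gamma)$. ∎

## 7. Conclusion

Community detection from small pieces does not require geometry. On every graph, either short walks already give a clustering of nontrivial modularity, or their collisions with a sublinear reference sample determine the objective up to a small error. Nested tests allow both cases to be handled in sublinear time.

We have not determined the best power of $\varepsilon$ in Theorem 2(a), or the best trade-off between preprocessing and query time. For MAP inference, our results do not cover graphs that mix geometric and expanding structure throughout.

## References

1. N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.
2. S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 2015.
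3. V. Blondel, K. Jung, P. Kohli, D. Shah. Partition-Merge: distributed inference and modularity optimization. arXiv:1309.6129, 2013.
4. M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.
5. A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres. Testing graph clusterability: algorithms and lower bounds. *FOCS*, 2018.
6. A. Czumaj, P. Peng, C. Sohler. Testing cluster structure of graphs. *STOC*, 2015.
7. B. DasGupta, D. Desai. On the complexity of Newman's community finding approach for biological and social networks. *J. Comput. Syst. Sci.*, 2013.
8. T. Dinh, X. Li, M. Thai. Network clustering via maximizing modularity: approximation algorithms and theoretical limits. *ICDM*, 2015.
9. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
10. D. García-Soriano, A. Miyauchi. Hermite brings a laptop: analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453, 2026.
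11. G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler. Spectral clustering oracles in sublinear time. *SODA*, 2021.
12. O. Goldreich, D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.
13. O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. *ECCC*, 2000.
14. A. Hassidim, J. Kelner, H. Nguyen, K. Onak. Local graph partitions for approximation and testing. *FOCS*, 2009.
15. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
16. N. Menand, E. Waingarten. Locally approximating the top eigenvector of bounded entry matrices. arXiv:2607.08556, 2026.
17. L. Orecchia, S. Sachdeva, N. Vishnoi. Approximating the exponential, the Lanczos method and an Õ(m)-time spectral algorithm for balanced separator. *STOC*, 2012.
18. P. Peng. Robust clustering oracle and local reconstructor of cluster structure of graphs. *SODA*, 2020.
19. P. Peng, Y. Yoshida. Sublinear-time algorithms for Max Cut, Max E2Lin(q), and Unique Label Cover on expanders. *SODA*, 2023.
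20. P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. *CCC*, 2012.
21. R. Rubinfeld, G. Tamir, S. Vardi, N. Xie. Fast local computation algorithms. *ICS*, 2011.
22. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
23. M. Welling. Herding dynamical weights to learn. *ICML*, 2009.
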